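# Limits of Numerical Composition under Nested Subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Gopi, Lee and Wutschitz approximate the privacy curve of a $k$-fold self-composition in time $\tilde O(\sqrt k)$. Later work reduced this to $\mathrm{polylog}(k)$ for a broad class of mechanisms. We ask whether such a speedup survives when the two operations of their framework, composition and subsampling, are nested. Here $k$ counts the occurrences of basic mechanisms.

The answer depends on the subsampling rule. Under the symmetrized rule of $f$-DP, approximating the resulting curve is #P-hard for every fixed error in $\varepsilon$ and every fixed error below $1/2$ in $\delta$. Assuming the Exponential Time Hypothesis, it takes time $k^{\Omega(1)}$. Under the Poisson rule, with basic mechanisms given as finite tables, we give an approximation scheme whose running time is polylogarithmic in $k$. Under either rule, an accountant that reads its input through a CDF needs $k^{\Omega(1)}$ evaluations, unconditionally. The lower bounds use $O(\log k)$ levels of nesting, and hold even when every intermediate curve has bounded Rényi divergence of order 3.

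## 1 Introduction

Differential privacy (DP) [DMNS06] limits the influence of one person's data on the output of an algorithm.

**Definition 1.1.** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$ for all neighboring $D,D'$ and all events $E$. Its *privacy curve* $\delta(\varepsilon)$ is the least such $\delta$.

The curve of a large algorithm is usually bounded by applying two rules to the curves of its parts. *Composition* accounts for running several algorithms on the same data. *Subsampling* accounts for running an algorithm on a random fraction $p$ of the data. DP-SGD uses each rule once. If a sample of the data is handed to a procedure that itself samples repeatedly, the rules are nested.

For composition alone, the complexity is well understood. Exact computation is #P-hard [MV16], but approximation is easy. Building on the FFT method of [KJH20], Gopi, Lee and Wutschitz [GLW21] round the *privacy loss random variable* (PRV) of each mechanism to a grid while preserving its mean. Their algorithm takes the CDF of the PRV as input and handles a $k$-fold self-composition in time
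$$\tilde O\left(\frac{\varepsilon_{\rm upper}\sqrt{k\log(1/\delta_{\rm error})}}{\varepsilon_{\rm error}}\right),$$
where $\varepsilon_{\rm upper}$ bounds the relevant range of $\varepsilon$. Ghazi, Kamath, Kumar and Manurangsi [GKKM22] replace $\sqrt k$ by $\mathrm{polylog}(k)$ for a broad class of mechanisms, by coarsening the grid during repeated squaring.

Subsampling is a simple change of variables on PRVs [GLW21, Appendix B], and it can be applied numerically to arbitrary privacy loss distributions [GDG+26]. One might therefore expect that any short calculation made from the two rules can be approximated in time polynomial in its length. We show that this is true for one standard subsampling rule and, unless $\mathsf{FP}=\#\mathsf P$, false for the other.

**The two subsampling rules.** For Poisson sampling under add/remove neighbors, one follows the two directions separately and takes their maximum at the end [ZDW22]. For fixed-size sampling under replacement, the $f$-DP framework [DRS19] symmetrizes the curve at each subsampling step. Symmetrization is known to cost something in the value of the privacy bound [LRKS24, Bok26]. We study its computational cost.

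**Hardness of verifying privacy.** Approximating the privacy of a mechanism given by Boolean code is hard [GNP20, BGG22], because the code can evaluate a formula. Our instances contain no code. They consist of randomized response parameters, sampling rates and repetition counts.

### 1.1 Our Contributions

A *program* is a sequence of curves, each of which is an input (a *leaf*), a composition of two earlier curves, or a subsampling of an earlier curve. Let $k$ be the number of leaves when the program is expanded into a tree. For example, a $k$-fold self-composition is a program with $O(\log k)$ steps.

**Theorem 1.2 (Informal version of Theorem 4.5).** Fix any $\varepsilon_{\rm error}\ge0$ and $\delta_{\rm error}<1/2$. Approximating the curve of a program with symmetrized subsampling to this accuracy is #P-hard. Under the Exponential Time Hypothesis (ETH), it takes time $k^{\Omega(1)}$. Both statements hold when all leaves are randomized responses and all intermediate curves have Rényi divergence $O(1)$ of order 3.

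At fixed $\varepsilon$ and fixed accuracy, time polynomial in $k$ and the input length suffices (Remark 4.6). So under ETH the dependence on $k$ is $k^{\Theta(1)}$. In the input model of [GLW21] we need no complexity assumption, and the bound covers Poisson subsampling too.

**Theorem 1.3 (Informal version of Theorem 4.7).** For either rule and the same accuracy, an accountant that accesses a leaf only through the CDF of its PRV needs $k^{\Omega(1)}$ evaluations in the worst case, even if it is randomized.

For Poisson subsampling, this obstacle disappears when the leaves are explicit.

**Theorem 1.4 (Informal version of Theorem 6.5).** Consider a program with Poisson subsampling whose leaves are finite rational distributions. Its curves in both directions can be approximated on $[0,L]$ deterministically, in time polynomial in the input length, $L$, $1/\varepsilon_{\rm error}$ and $\log(1/\delta_{\rm error})$.

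The input length can be logarithmic in $k$, and no assumption is made on the tails of the intermediate PRVs.

The lower bounds have three limitations. They use $O(\log k)$ levels of nesting, so they do not apply to DP-SGD. Their exponents are small constants that we have not optimized, and we do not claim the exponent $1/2$. Finally, they concern the curve that the rules produce, which for a particular algorithm may exceed its true curve.

**Our Techniques.** Subsampling scales the $\chi^2$-divergence by about $p^2$, and composition exponentiates it. Alternating the two gives a recursion with an unstable bounded orbit, near which differences double at every level. With $d$ levels, a crude accountant can therefore measure a certain second moment of the input to about $d$ bits.

For Poisson subsampling this moment is $\mathbb E(R-1)^2$, where $R$ is the likelihood ratio. It is easy to compute for a product, though hard to integrate from a CDF. After symmetrization it becomes $2\mathbb E(R-1)_+^2$, and the positive part lets us count solutions of Partition.

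Amplifying by alternating two operations is an old idea [Val84, SV03]. The second-moment recursion for Poisson subsampling has the same form as in hierarchical pinning models [DHV92]. The one-sided moment appears in the central limit theorem of [DRS19], and Partition also underlies the exact hardness result of [MV16].

Our algorithm has to withstand the same amplification. Where [GLW21] preserve one moment, we preserve about $\log k$ moments in each cell, using Carathéodory's theorem as in the recombination method of [LL12]. This makes the rounding error exponentially small for test functions holomorphic on a sector. Composition and Poisson subsampling both preserve this class of functions.

## 2 DP Preliminaries

A *ratio* is a positive random variable $R$ with $\mathbb ER=1$, considered up to distribution. It represents $dQ/dP$ sampled under $P$. The PRVs of [GLW21] are $X=\log R$ and the variable $Y$ defined by $\mathbb E\phi(Y)=\mathbb E[R\,\phi(\log R)]$.

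Put $h_R(t)=\mathbb E(R-t)_+$ for $t>0$. The privacy curves in the two directions are
$$\delta_R(\varepsilon)=1-\mathbb E\min(R,e^\varepsilon),\qquad \delta'_R(\varepsilon)=1-\mathbb E\min(e^\varepsilon R,1).\tag{1}$$
For a ratio, $\delta_R(\varepsilon)=h_R(e^\varepsilon)=\mathbb E(1-e^{\varepsilon-Y})_+$.

A ratio is *symmetric* if $\mathbb E\phi(R)=\mathbb E[R\,\phi(1/R)]$ for all $\phi\ge0$. In that case
$$h_R(t)=1-t+t\,h_R(1/t).\tag{2}$$
We use two symmetric families.

- Randomized response $\mathsf{RR}(u)$, for $0<u\le\frac12$, equals $\frac{1-u}{u}$ with probability $u$ and $\frac{u}{1-u}$ otherwise.
- The Gaussian ratio is $G_x=\exp(\mathcal N(-x/2,x))$, for $x\ge0$. It has $\mathbb EG_x^2=e^x$ and $\mathbb EG_x^3=e^{3x}$.

Write $R\preceq R'$ if $h_R\le h_{R'}$ everywhere. By Jensen's inequality, $1\preceq R$ for every ratio, and $G_x\preceq G_{x'}$ for $x\le x'$. Finally, define
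$$v(R)=\mathbb E(R-1)^2,\qquad \operatorname{dist}(R,R')=\sup_{t>0}\frac{|h_R(t)-h_{R'}(t)|}{1+t}.$$

## 3 Programs of Privacy Loss Random Variables

The *composition* $R\otimes R'$ is the product of independent copies. It preserves symmetry. The *Poisson subsampling* of $R$ at rate $p\in(0,1]$ is
$$\mathsf P_pR=1-p+pR.$$
These two operations propagate dominating pairs in the remove direction, and $\delta'_R$ then bounds the add direction [ZDW22, Theorems 10 and 11].

For symmetric $R$, the *symmetrized subsampling* $\mathsf C_pR$ is the symmetric ratio with
$$h_{\mathsf C_pR}(t)=p\,h_R\big(1+(t-1)/p\big)\qquad(t\ge1).\tag{3}$$
This applies the amplification rule $(\varepsilon,\delta)\mapsto(\log(1+p(e^\varepsilon-1)),p\delta)$ [BBG18] at every $\varepsilon\ge0$. It is the operator $C_p$ of [DRS19]. Explicitly, with $R_p=1-p+pR$,
$$\mathbb E\phi(\mathsf C_pR)=\mathbb E\big[\phi(R_p)+R_p\phi(1/R_p);\,R>1\big]+\phi(1)\big(1-\mathbb E[1+R_p;\,R>1]\big).\tag{4}$$
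The last coefficient is nonnegative because $\mathbb E[1+R;R>1]=\Pr[R\ne1]$.

**Definition 3.1 (Program).** A program is a sequence of gates. Each gate is a leaf ratio, the composition of two earlier gates (possibly the same one), or the subsampling of an earlier gate at a rational rate. The last gate is the output.

A *Poisson program* uses $\mathsf P_p$. A *symmetrized program* has symmetric leaves and uses $\mathsf C_p$. We write $g$ for the number of gates and $k\le2^g$ for the number of leaves of the expanded tree. A program is *$K$-bounded* if $\mathbb ER^3\le K$ at every gate.

Every gate of a $K$-bounded program satisfies $\delta_R(\varepsilon)\le Ke^{-2\varepsilon}$. So the parameter $\varepsilon_{\rm upper}$ of [GLW21] is $O(\log(Kk/\delta_{\rm error}))$ for these curves.

**Definition 3.2 (Accountant).** Given a program with output $R$ and a number $\varepsilon\ge0$, an accountant returns $\hat\delta$ with
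$$\delta_R(\varepsilon+\varepsilon_{\rm error})-\delta_{\rm error}\le\hat\delta\le\delta_R(\varepsilon-\varepsilon_{\rm error})+\delta_{\rm error}.\tag{5}$$

To treat both kinds of program together, write $\mathsf S_p$ for the subsampling rule in use, and set
$$a(R)=\begin{cases}\mathbb E(R-1)^2&\text{if }\mathsf S_p=\mathsf P_p,\\ 2\,\mathbb E(R-1)_+^2&\text{if }\mathsf S_p=\mathsf C_p.\end{cases}$$
In the second case all ratios are understood to be symmetric. The next two lemmas are proved in Appendix A.

**Lemma 3.3.** The following hold for ratios with finite third moments.

(a) The maps $R\mapsto\mathsf S_pR$ and $R\mapsto R\otimes R''$ preserve $\preceq$ and do not increase $\operatorname{dist}$.

(b) $v(R)\le a(R)\le2v(R)$, and $p^2v(R)\le v(\mathsf S_pR)\le p^2a(R)$.

(c) If $R\preceq R'$ and $\Delta=v(R')-v(R)$, then $0\le p^2\Delta\le v(\mathsf S_pR')-v(\mathsf S_pR)\le2p^2\Delta$.

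(d) The third moment of $(\mathsf S_pR)^{\otimes M}$ is at most $\exp\big(3Mp^2a(R)+Mp^3\mathbb ER^3\big)$.

We build an $M$-fold composition from $O(\log M)$ gates by repeated squaring. These gates are lower powers of the same ratio, so the bound in (d) covers all of them.

The second lemma is a quantitative form of the subsampled central limit theorem of [DRS19].

**Lemma 3.4.** There is an absolute constant $C_0$ such that, for $q\le1/2$ and $x=Mq^2a(R)$,
$$\operatorname{dist}\big((\mathsf S_qR)^{\otimes M},G_x\big)\le C_0\big(Mq^3\,\mathbb ER^3\big)^{1/3}.$$

## 4 Lower bounds for numerical composition

Fix the kind of program, $\varepsilon_{\rm error}\ge0$ and $0\le\delta_{\rm error}<1/2$. All constants in this section may depend on these choices. Both lower bounds follow from one proposition.

**Proposition 4.1.** There is a constant $K$ with the following property. Suppose we are given

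- an integer $d\ge1$,
- a program with output $B$, all of whose gates take values at most 2, and
- a rational $a_0$ with $2^{-d}\le a_0\le a(B)\le2a_0$.

Then $a(B)$ can be computed to additive error $O(2^{-d})$ in polynomial time, using $O(d^2)$ calls to an accountant for $K$-bounded programs. Each call adds $O(d)$ gates to the given program and uses $2^{O(d)}$ copies of $B$. The reduction does not otherwise access $B$.

### 4.1 An unstable recursion

We choose constants in the following order. Let $\varepsilon_0=\lceil\varepsilon_{\rm error}\rceil$ and $\theta=(\frac12-\delta_{\rm error})/4$. Choose powers of two $x_-<x_+$ such that
$$\delta_{G_x}(0)\le\theta\ \text{ for }x\le x_-,\qquad \delta_{G_x}(2\varepsilon_0)\ge1-\theta\ \text{ for }x\ge x_+.$$
Put $\Gamma=2x_+/x_-$, and let $V\ge e^{8\Gamma}$ be a power of two. Set
$$U=V^2,\qquad \kappa=4/V,\qquad \bar x=\lceil\log(1+U)\rceil+1,\qquad K_0=\max\{e^{6\bar x+7},\,e^{6\kappa\Gamma U+1}\}.$$
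Note that $V<\Gamma V<U$. Finally, let $p$ be a power of $1/2$ so small that $m=\kappa/p^2$ is an integer at least 2 and
$$\kappa pK_0\le1,\qquad 2p^2\Gamma U\le1.$$

One level of the recursion is the map
$$TR=(\mathsf S_pR)^{\otimes m}.$$
Let $v_j(x)=v(T^jG_x)$.

**Lemma 4.2.**

(a) If $v(R)\le\Gamma U$ and $\mathbb ER^3\le K_0$, then $\mathbb E(TR)^3\le K_0$.

(b) Each $v_j$ is nondecreasing. There is $x^*\in[1,\bar x-1]$ with $\Gamma V\le v_j(x^*)\le U$ for all $j\ge0$.

(c) If $V\le v_j(x)\le\Gamma U$ for $j=0,\dots,d$, then $|x-x^*|\le\Gamma U2^{-d}$.

*Proof.* (a) By Lemma 3.3(b,d), the third moment is at most $\exp(6\kappa\Gamma U+\kappa pK_0)\le K_0$.

(b) Second moments multiply under composition, so
$$v(TR)=(1+v(\mathsf S_pR))^m-1.\tag{6}$$
We have $v_0(x)=e^x-1$. By induction, Lemma 3.3(a,c) and (6) show that every $v_j$ is continuous and nondecreasing. Lemma 3.3(b) and (6) also give
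$$\frac{4v(R)^2}{V^2}\le\binom m2p^4v(R)^2\le v(TR)\le e^{2\kappa v(R)}-1.$$
Hence $v(R)<\Gamma V$ implies $v(TR)<e^{8\Gamma}<\Gamma V$. Likewise, $v(R)>U$ implies $v(TR)>U$.

It follows that the sets
$$\{x:v_j(x)<\Gamma V\text{ for some }j\}\quad\text{and}\quad\{x:v_j(x)>U\text{ for some }j\}$$
are disjoint. Both are nonempty and open in $[0,\infty)$. By connectedness, some $x^*$ lies in neither. Taking $j=0$ gives the stated range of $x^*$.

(c) Fix $j<d$, and let $R\preceq R'$ be $T^jG_x$ and $T^jG_{x^*}$ in the appropriate order. Put $y=v(\mathsf S_pR)$. Then $y\le2p^2\Gamma U\le1$ and $(1+y)^m=1+v(TR)\ge V$. By convexity of (6) and Lemma 3.3(c),
$$v(TR')-v(TR)\ge m(1+y)^{m-1}p^2\big(v(R')-v(R)\big)\ge\frac{\kappa V}{2}\big(v(R')-v(R)\big).$$
Since $\kappa V/2=2$, we get
$$\Gamma U\ge|v_d(x)-v_d(x^*)|\ge2^d|e^x-e^{x^*}|\ge2^d|x-x^*|.\qquad\square$$

### 4.2 Measuring a moment with an accountant

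One call to the accountant compares $v(R)$ with a threshold, up to the factor $\Gamma$.

**Lemma 4.3.** There are constants $\zeta>0$ and $K\ge K_0$ with the following property. Let $V'\in\{V,U\}$, and let $R$ be the output of a $K_0$-bounded program. One call on a $K$-bounded program, with $O(1)$ extra gates, gives an answer *small* or *large*. For every $R'$ with $\mathbb ER'^3\le K_0$ and $\operatorname{dist}(R,R')\le\zeta$,
$$\textit{small}\implies v(R')<\Gamma V',\qquad \textit{large}\implies v(R')>V'.$$

*Proof.* Let $\theta'=\theta/(1+e^{2\varepsilon_0})$. Choose a power $q\le1/2$ of $1/2$ so small that $M=x_-/(2V'q^2)$ is a positive integer and $C_0(Mq^3K_0)^{1/3}\le\theta'$. Choose $\zeta$ so that $\zeta\le\theta'/M$ for both values of $V'$.

Call the accountant on $(\mathsf S_qR)^{\otimes M}$ at $\varepsilon_0$, and answer *large* if and only if $\hat\delta\ge1/2$. Since $a(R)\le2K_0$, Lemma 3.3(d) shows that this program is $K$-bounded for a constant $K$.

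By Lemmas 3.3(a) and 3.4, its output is within distance $M\zeta+\theta'\le2\theta'$ of $G_y$, where $y=x_-a(R')/(2V')$. So the two curves differ by at most $2\theta$ at both $0$ and $2\varepsilon_0$.

If $v(R')\le V'$, then $y\le x_-$, and (5) gives $\hat\delta\le3\theta+\delta_{\rm error}<1/2$. If $v(R')\ge\Gamma V'$, then $y\ge x_+$, and (5) gives $\hat\delta\ge1-3\theta-\delta_{\rm error}>1/2$. $\square$

We now run the recursion until it leaves the range covered by Lemma 4.2(c). Stopping there keeps every call $K$-bounded.

**Lemma 4.4.** Let $A$ be the output of a $K_0$-bounded program. Suppose that $\operatorname{dist}(A,G_x)\le\zeta m^{-d}$ and $e^{3x}\le K_0$. With $2(d+1)$ calls on $K$-bounded programs, we can return one true statement among
$$x<x^*,\qquad x>x^*,\qquad |x-x^*|\le\Gamma U2^{-d}.$$

*Proof.* For $j=0,\dots,d$, apply Lemma 4.3 to $T^jA$ with both thresholds. If threshold $V$ gives *small*, return $x<x^*$. If threshold $U$ gives *large*, return $x>x^*$. If neither ever happens, return the third statement.

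By Lemma 3.3(a), $\operatorname{dist}(T^jA,T^jG_x)\le\zeta m^{j-d}\le\zeta$. Suppose that on reaching step $j$, the program for $T^jA$ is $K_0$-bounded and $\mathbb E(T^jG_x)^3\le K_0$. This holds for $j=0$. The conclusions of Lemma 4.3 then apply to both $T^jA$ and $T^jG_x$.

An early return means that $v_j(x)<\Gamma V\le v_j(x^*)$ or that $v_j(x)>U\ge v_j(x^*)$, respectively. It is correct because $v_j$ is nondecreasing.

Otherwise, both ratios have $V<v<\Gamma U$, and Lemma 4.2(a) gives the hypothesis for step $j+1$. If all steps pass, Lemma 4.2(c) gives the third statement. $\square$

*Proof of Proposition 4.1.* Let $q$ be a power of $1/2$, chosen below, and put
$$M_{\max}=\lceil\bar x/(q^2a_0)\rceil,\qquad A_M=(\mathsf S_qB)^{\otimes M},\qquad x(M)=Mq^2a(B).$$
Since $|B-1|\le1$, we have $a(B)\le2$. Thus
$$x(0)<x^*<x(M_{\max})\le2\bar x+2.$$
Also $M_{\max}q^3\le(\bar x2^d+1)q$. So we can choose $q=2^{-O(d)}$ with
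$$q\le2^{-d},\qquad 8M_{\max}q^3\le1,\qquad C_0(8M_{\max}q^3)^{1/3}\le\zeta m^{-d}.$$
By Lemmas 3.3(d) and 3.4 and the choice of $K_0$, Lemma 4.4 applies to $A_M$ and $x(M)$ for all $1\le M\le M_{\max}$.

Use it in a binary search over $M$. The search takes $O(d)$ steps. It ends either with the third statement of the lemma or with consecutive integers whose values of $x(M)$ enclose $x^*$. In both cases we obtain $M$ with
$$Mq^2a(B)=x^*+O(2^{-d}).\tag{7}$$

We do not know $x^*$. To find it, run the same search on $\mathsf{RR}(1/3)$, whose value of $a$ is $1/2$ or $2/3$ according to the rule. This gives $x^*$ to error $O(2^{-d})$. Since $x^*\ge1$ and $a(B)\le2$, equation (7) then gives $a(B)$ to error $O(2^{-d})$.

Each call uses $O(M_{\max}m^d)=2^{O(d)}$ copies of $B$ and adds $O(d)$ gates. $\square$

A call with $j$ levels of $T$ has $k\ge2^j$ and adds $j+2$ subsampling gates. So the nesting depth added by the reduction is $O(\log k)$.

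### 4.3 Symmetrized programs

Counting solutions of Partition is #P-complete. The standard reduction from 3-SAT turns a formula of size $O(n)$ into $O(n)$ integers of $O(n)$ bits. By the sparsification lemma [IPZ01], ETH implies that deciding such instances takes time $2^{\Omega(n)}$.

**Theorem 4.5.** For every $\varepsilon_{\rm error}\ge0$ and $0\le\delta_{\rm error}<1/2$, there is a constant $K$ such that the following holds. Achieving (5) is #P-hard under polynomial-time Turing reductions, even for $K$-bounded symmetrized programs with rational randomized response leaves and $\varepsilon=\lceil\varepsilon_{\rm error}\rceil$.

Under ETH, there is $c>0$ such that no deterministic algorithm solves these instances in time $k^c\cdot\mathrm{poly}(\text{input length})$.

*Proof.* Let $w_1,\dots,w_n$ be positive integers with sum $W$. Let $s_1,\dots,s_n$ be independent uniform signs, and put $\xi=\sum_is_iw_i$. We first use the accountant to compute $\mathbb E|\xi|^3$ exactly.

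Put $\tau=2^{-n}W^{-4}/C$ for a sufficiently large absolute integer $C$, and let
$$B=\bigotimes_{i=1}^n\mathsf{RR}\Big(\frac{1-\tau w_i}{2}\Big).$$
Every partial product is at most $e^{3\tau W}\le2$.

The ratio $B$ belongs to the pair with densities $P=\prod_i(1-\tau s_iw_i)$ and $Q=\prod_i(1+\tau s_iw_i)$ with respect to the uniform signs. Expanding the products gives, with absolute implied constants,
$$Q-P=2\tau\xi+O(\tau^3W^3),\qquad 1/P=1+\tau\xi+O(\tau^2W^2).$$
Since $\xi$ and $-\xi$ have the same distribution,
$$a(B)=2\,\mathbb E\frac{(Q-P)_+^2}{P}=4\tau^2\sum_iw_i^2+4\tau^3\,\mathbb E|\xi|^3+O(\tau^4W^4).\tag{8}$$
For large $C$, the error term is at most $\tau^32^{-n}$ in absolute value, and $a_0=3\tau^2\sum_iw_i^2$ satisfies $a_0\le a(B)\le2a_0$.

Proposition 4.1 with $d=O(n+\log W)$ gives $a(B)$ to error less than $\tau^32^{-n}$. By (8), this gives $\mathbb E|\xi|^3$ to error less than $2^{-n}/2$. That number is a multiple of $2^{-n}$, so we obtain it exactly.

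Now let $\psi(t)=\mathbb E|2\xi+t|^3$, which is an even function. For $t=0,1,2$, we compute $\psi(t)$ by doubling the weights and, if $t\ne0$, appending the weight $t$.

At an even integer $y$, the fourth difference
$$|y+2|^3-4|y+1|^3+6|y|^3-4|y-1|^3+|y-2|^3$$
equals 8 if $y=0$ and vanishes otherwise. Hence
$$8\Pr[\xi=0]=2\psi(2)-8\psi(1)+6\psi(0).$$
This counts the solutions of Partition.

The reduction makes polynomially many calls, each with $k=2^{O(n+\log W)}$. An accountant running in time $k^c\cdot\mathrm{poly}$ would solve the instances coming from ETH in time $2^{O(cn)}\mathrm{poly}(n)$. This is impossible for small $c$. $\square$

**Remark 4.6.** Polynomial dependence on $k$ suffices for symmetrized programs with finite rational leaves. A finite symmetric ratio is a mixture of the ratios $\mathsf{RR}(u)$, and $h_{\mathsf{RR}(u)}(t)=(1-(1+t)u)_+$ for $t\ge1$.

Let $1/\gamma$ be an even integer. After each gate, round every $u$ up to a multiple of $\gamma$ and merge equal values. Then round the mixture weights down to multiples of $\gamma^2$, moving the excess to $u=1/2$. Together these steps cost at most $2\gamma$ in $\operatorname{dist}$.

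The expanded tree has at most $kg$ nodes, so Lemma 3.3(a) bounds the final distance by $2\gamma kg$. For fixed $\varepsilon$ and fixed $\delta_{\rm error}>0$, it suffices to take $1/\gamma=O(kg)$.

### 4.4 Access through a CDF

In this subsection the program has a single leaf gate $B$. The accountant may adaptively evaluate the CDF of the PRV $Y$ of $B$, exactly and at arbitrary points. It has no other access to $B$.

**Theorem 4.7.** Fix either subsampling rule, $\varepsilon_{\rm error}\ge0$ and $0\le\delta_{\rm error}<1/2$. There are $K,c>0$ such that every randomized accountant achieving (5) with probability $2/3$ makes $\Omega(k^c)$ evaluations, in the worst case, on $K$-bounded programs with at most $k$ copies of $B$. This holds even if $B$ is symmetric and $(\log2,0)$-DP.

*Proof.* Let $B$ be the mixture of $\mathsf{RR}(u)$ with $u$ uniform on $[1/3,2/5]$. Divide this interval into $J$ equal parts. Obtain $B_i$ by replacing each $u$ in part $i$ by the midpoint of that part.

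The PRV $Y$ of $\mathsf{RR}(u)$ takes the values $\pm\log\frac{1-u}{u}$ with probabilities $1-u$ and $u$. These probabilities are affine in $u$. So the CDFs for $B$ and $B_i$ agree at $y$ unless $1/(1+e^{|y|})$ lies in the closure of part $i$. Each evaluation therefore distinguishes $B$ from at most two of the $B_i$.

The functional $a$ is linear under mixtures. According to the rule, $a(\mathsf{RR}(u))$ equals
$$\frac1u+\frac1{1-u}-4\qquad\text{or}\qquad\frac2u-8+8u.$$
Both functions have second derivative at least 1. Hence $a(B)-a(B_i)=\Theta(J^{-3})$.

Take $J$ to be the integer part of a small constant times $2^{d/3}$. For large $d$, a single $a_0$ works for all these ratios, and Proposition 4.1 distinguishes $B$ from every $B_i$. Replacing each call by the median of $O(\log d)$ runs makes the success probability at least $9/10$.

Any such test needs $J/10$ evaluations. Otherwise, when it runs on $B$, there is some $i$ for which it makes a distinguishing evaluation with probability at most $1/5$. Its output distributions on $B$ and $B_i$ then differ by at most $1/5$ in total variation, a contradiction.

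The test makes $O(d^2\log d)$ calls, each with at most $2^{O(d)}$ copies of the leaf. The worst-case cost of a call of this size is therefore $\Omega(2^{d/3}/(d^2\log d))$. Taking $d$ to be a small multiple of $\log k$ proves the theorem. $\square$

## 5 Numerical composition of Poisson programs

Our algorithm stores a finite nonnegative random variable of mean at most 1 at each gate. We call these variables *admissible*, and define their curves by (1). Both $\otimes$ and $\mathsf P_p$ preserve admissibility.

The algorithm has positive integer parameters $b$ and $H$. Split each interval $[2^i,2^{i+1})$, for $-b\le i<b$, into $H$ equal half-open *cells*.

> **Algorithm 1: Compress.** The input is an admissible $R$.
>
> 1. Move all atoms of value at least $2^b$ to 0. Round the other values down to multiples of $2^{-b}$.
> 2. In each cell $I$, reweight the atoms nonnegatively so that at most $b+1$ remain and $\mathbb E[R^j;R\in I]$ is unchanged for $j=0,\dots,b$.
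> 3. Round the probabilities of the nonzero atoms down to multiples of $2^{-b}$, and move the excess to 0.

Step 2 is possible by Carathéodory's theorem. It asks for a basic feasible solution of a rational linear system, which can be found in polynomial time. No step increases the mean. The output has at most
$$n=2bH(b+1)$$
nonzero atoms, each described by $O(b)$ bits.

> **Algorithm 2: EvaluateProgram.** Process the gates in order. At a leaf, store the result of Compress on its ratio. At any other gate, apply its operation exactly to the stored variables, and store the result of Compress. Return the variable $\widetilde R$ stored at the last gate.

## 6 Error analysis

Fix $0<\sigma\le1$ and take $H=\lceil4/\sigma\rceil$. Let $\Omega=\{z\ne0:|\arg z|<\sigma\}$.

**Definition 6.1 (Sector distance).** Let $\mathcal F$ consist of the holomorphic functions on $\Omega$ with $|F|\le1$ and $|F'|\le1$. Since $\Omega$ is convex, these functions are 1-Lipschitz and extend continuously to 0. Define
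$$D(R,R')=\sup_{F\in\mathcal F}|\mathbb EF(R)-\mathbb EF(R')|.$$

We first show that errors in this distance at most add.

**Lemma 6.2.** For admissible variables,
$$D(\mathsf P_pR,\mathsf P_pR')\le D(R,R'),\qquad D(R_1\otimes R_2,R_1'\otimes R_2')\le D(R_1,R_1')+D(R_2,R_2').$$

*Proof.* Let $F\in\mathcal F$. The set $\Omega$ is convex and contains 1, so $z\mapsto F(1-p+pz)$ lies in $\mathcal F$.

For admissible $R''$, the function $z\mapsto\mathbb EF(zR'')$ is holomorphic on $\Omega$ and bounded by 1. Its derivative is bounded by $\mathbb ER''\le1$, so it also lies in $\mathcal F$. Now replace the two factors one at a time. $\square$

This is the step that fails for $\mathsf C_p$, because the cutoff at $R=1$ in (4) destroys holomorphy. Next we show that compression has exponentially small error.

**Lemma 6.3.** $D(R,\mathrm{Compress}(R))\le7n2^{-b}$.

*Proof.* By Markov's inequality and the Lipschitz bound, Step 1 costs at most $3\cdot2^{-b}$. Step 3 costs at most $2n2^{-b}$.

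For Step 2, consider a cell with left endpoint $y$. The open disc of radius $y\sin\sigma$ about $y$ lies in $\Omega$, and the cell has length at most $y/H\le(y\sin\sigma)/2$. By Cauchy's estimates, any $F\in\mathcal F$ differs on the cell from its degree-$b$ Taylor polynomial at $y$ by at most $\sum_{j>b}2^{-j}=2^{-b}$.

Step 2 preserves both the mass of the cell and the integral of this polynomial. Summing over cells, it costs at most $2\cdot2^{-b}$. $\square$

Finally, we convert sector distance to the guarantee (5) by smoothing in $\varepsilon$.

**Lemma 6.4.** Let $0<\eta,\beta\le1$ and $\sigma=\eta/\sqrt{8\log(4/\beta)}$. Suppose that $R,\widetilde R$ are admissible and $D(R,\widetilde R)\le\frac12\beta e^{-L-3}$. Then, for $0\le\varepsilon\le L$,
$$\delta_R(\varepsilon+\eta)-\beta\le\delta_{\widetilde R}(\varepsilon)\le\delta_R(\varepsilon-\eta)+\beta.$$
The same holds for $\delta'$.

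*Proof.* Let $Z$ be standard normal, and let $\varphi_\sigma$ be the density of $\sigma Z$. Consider $f(z)=\min(\lambda z,\mu)$ with $0<\lambda,\mu\le\Lambda$. The function
$$F(z)=\int f(e^y)\,\varphi_\sigma(y-\log z)\,dy$$
is holomorphic on $\Omega$, and equals $\mathbb Ef(ze^{\sigma Z})$ for $z>0$. Integration by parts gives
$$zF'(z)=\int e^yf'(e^y)\,\varphi_\sigma(y-\log z)\,dy.$$
On $\Omega$ we have $|\varphi_\sigma(y-\log z)|\le\sqrt e\,\varphi_\sigma(y-\log|z|)$. Therefore $|F|\le\sqrt e\,\Lambda$ and $|F'|\le\sqrt e\,\Lambda e^{\sigma^2/2}$, so $F/(e\Lambda)\in\mathcal F$.

For any real $t$, the function $z\mapsto\mathbb E\min(e^{t+\sigma Z}z,1)$ has this form with $\Lambda=e^{|t|+1}$. By a Gaussian change of measure, so does
$$z\mapsto\mathbb E\min(z,e^{t+\sigma Z})=\mathbb E\min\big(e^{-\sigma^2/2}ze^{\sigma Z},\,e^{t+\sigma^2/2}\big).$$
By (1), for $|t|\le L+1$ we obtain
$$\big|\mathbb E\delta_R(t+\sigma Z)-\mathbb E\delta_{\widetilde R}(t+\sigma Z)\big|\le\beta/2,$$
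and likewise for $\delta'$.

All these curves are nonincreasing with values in $[0,1]$, and $\Pr[\sigma Z>\eta/2]\le\beta/4$. Hence
$$\delta_{\widetilde R}(\varepsilon)\le\mathbb E\delta_{\widetilde R}(\varepsilon-\tfrac\eta2+\sigma Z)+\tfrac\beta4\le\mathbb E\delta_R(\varepsilon-\tfrac\eta2+\sigma Z)+\tfrac{3\beta}4\le\delta_R(\varepsilon-\eta)+\beta.$$
The lower bound follows in the same way with $t=\varepsilon+\eta/2$. The argument for $\delta'$ is identical. $\square$

**Theorem 6.5.** Consider a Poisson program with output $R$, whose leaves are given as finite lists of rational values and probabilities. Let $L\ge0$ and $0<\varepsilon_{\rm error},\delta_{\rm error}\le1$. For suitable $b$ and $H$, EvaluateProgram returns $\widetilde R$ such that $\hat\delta=\delta_{\widetilde R}(\varepsilon)$ satisfies (5) for all $\varepsilon\in[0,L]$, and likewise for $\delta'$.

The number of atoms stored at each gate is
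$$O\left(\frac{\sqrt{\log(4/\delta_{\rm error})}}{\varepsilon_{\rm error}}\Big(L+\log\frac{2kg}{\varepsilon_{\rm error}\delta_{\rm error}}\Big)^2\right).$$
The number of bit operations is polynomial in the input length, $L$, $1/\varepsilon_{\rm error}$ and $\log(1/\delta_{\rm error})$.

*Proof.* Take $\sigma$ from Lemma 6.4, with $\eta=\varepsilon_{\rm error}$ and $\beta=\delta_{\rm error}$. The expanded tree has at most $kg$ nodes. By Lemmas 6.2 and 6.3,
$$D(R,\widetilde R)\le7nkg\,2^{-b}.$$
This is at most $\frac12\delta_{\rm error}e^{-L-3}$ for some
$$b=O\Big(L+\log\frac{2kg}{\varepsilon_{\rm error}\delta_{\rm error}}\Big).$$
Lemma 6.4 gives the accuracy, and $n=2bH(b+1)$ gives the number of atoms.

Each of the $g$ gates is processed once, in time polynomial in $n$ and the input length. Since $\log_2k\le g$, the running time follows. $\square$

## References

- [BBG18] B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS 2018.
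- [BGG22] M. Bun, M. Gaboardi, L. Glinskih. The complexity of verifying Boolean programs as differentially private. CSF 2022.
- [Bok26] J. Bok. Can Rényi accountants beat lossless accountants for DP-SGD? arXiv:2610.17120.
- [DHV92] B. Derrida, V. Hakim, J. Vannimenus. Effect of disorder on two-dimensional wetting. J. Stat. Phys., 1992.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [DRS19] J. Dong, A. Roth, W. J. Su. Gaussian differential privacy. arXiv:1905.02383.
- [GDG+26] G. Ganev, V. Doroshenko, A. Ganesh, J. F. Gomez, R. McKenna, B. Kulynych. Tight end-to-end accounting for differentially private synthetic data. arXiv:2610.17249.
- [GKKM22] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi. Faster privacy accounting via evolving discretization. ICML 2022.
- [GLW21] S. Gopi, Y. T. Lee, L. Wutschitz. Numerical composition of differential privacy. arXiv:2106.02848.
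- [GNP20] M. Gaboardi, K. Nissim, D. Purser. The complexity of verifying loop-free programs as differentially private. ICALP 2020.
- [Gol10] L. Goldstein. Bounds on the constant in the mean central limit theorem. Ann. Probab., 2010.
- [IPZ01] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? JCSS, 2001.
- [KJH20] A. Koskela, J. Jälkö, A. Honkela. Computing tight differential privacy guarantees using FFT. AISTATS 2020.
- [LL12] C. Litterer, T. Lyons. High order recombination and an application to cubature on Wiener space. Ann. Appl. Probab., 2012.
- [LRKS24] C. J. Lebeda, M. Regehr, G. Kamath, T. Steinke. Avoiding pitfalls for privacy accounting of subsampled mechanisms under composition. arXiv:2405.20769.
- [MV16] J. Murtagh, S. Vadhan. The complexity of computing the optimal composition of differential privacy. TCC 2016.
- [SV03] A. Sahai, S. Vadhan. A complete problem for statistical zero knowledge. J. ACM, 2003.
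- [Val84] L. G. Valiant. Short monotone formulae for the majority function. J. Algorithms, 1984.
- [ZDW22] Y. Zhu, J. Dong, Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. AISTATS 2022.

## A Missing Proofs in Section 3

### A.1 Proof of Lemma 3.3

(a) For composition, use the identities
$$h_{R\otimes R''}(t)=\mathbb E[R''h_R(t/R'')],\qquad \mathbb E[R''(1+t/R'')]=1+t.$$

For subsampling, put $u=1+(t-1)/p$, and note that $p(1+u)\le1+t$. We have $h_{\mathsf P_pR}(t)=p\,h_R(u)$ if $u>0$, and $h_{\mathsf P_pR}(t)=1-t$ otherwise. This proves the claim for $\mathsf P_p$. For $\mathsf C_p$, the same argument applies for $t\ge1$ by (3), and (2) extends it to $t<1$.

(b,c) For Poisson subsampling, $v(\mathsf P_pR)=p^2v(R)$. Also $\mathbb ER^2=2\int_0^\infty h_R$, so $R\preceq R'$ implies $\Delta\ge0$.

For symmetrized subsampling, (2) and (3) give
$$a(R)=4\int_1^\infty h_R(u)\,du,\qquad v(R)=2\int_1^\infty h_R(u)\,(1+u^{-3})\,du,$$
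$$v(\mathsf C_pR)=2p^2\int_1^\infty h_R(u)\,\big(1+(1+p(u-1))^{-3}\big)\,du.$$
For $u\ge1$, the weights satisfy
$$1\le1+u^{-3}\le1+(1+p(u-1))^{-3}\le2.$$
Integrating these inequalities against $h_R$ proves (b). Integrating them against $h_{R'}-h_R\ge0$ proves (c).

(d) For both rules,
$$\mathbb E(\mathsf S_pR-1)^3\le\mathbb E(\mathsf S_pR-1)_+^3=p^3\,\mathbb E(R-1)_+^3\le p^3\,\mathbb ER^3.$$
Together with (b), this gives $\mathbb E(\mathsf S_pR)^3\le1+3p^2a(R)+p^3\mathbb ER^3$. Raise both sides to the power $M$. $\square$

### A.2 Proof of Lemma 3.4

We use the mean central limit theorem [Gol10]. If $Z_1,\dots,Z_M$ are independent and centered, with total variance $s^2>0$, then the Wasserstein distance satisfies
$$W_1\Big(\sum_iZ_i,\ \mathcal N(0,s^2)\Big)\le s^{-2}\sum_i\mathbb E|Z_i|^3.$$

Let $\rho=q^3\mathbb ER^3$. Since $\operatorname{dist}\le1$, we may assume that $M\rho\le1$. Put $z=q(R-1)$, so that $z\ge-1/2$, $\mathbb Ez=0$ and $\mathbb E|z|^3\le2\rho$. Let $Y$ be the PRV of $\mathsf S_qR$. We claim that, with absolute implied constants,
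$$\mathbb EY=\tfrac12q^2a(R)+O(\rho),\qquad \mathbb EY^2=q^2a(R)+O(\rho),\qquad \mathbb E|Y|^3=O(\rho).\tag{9}$$

Write $\ell=\log(1+z)$. For the Poisson rule, the three moments are the expectations of
$$(1+z)\ell=z+\tfrac12z^2+O(|z|^3),\qquad (1+z)\ell^2=z^2+O(|z|^3),\qquad (1+z)|\ell|^3=O(|z|^3).$$
For the symmetrized rule, (4) shows that they are the integrals over the event $z>0$ of
$$z\ell=z^2+O(z^3),\qquad (2+z)\ell^2=2z^2+O(z^3),\qquad (2+z)\ell^3=O(z^3).$$
These estimates hold uniformly on the respective ranges of $z$, which proves (9).

Since $q^2a(R)\le2\mathbb Ez^2=O(\rho^{2/3})$ and $\rho\le1$, we also have $(\mathbb EY)^2=O(\rho)$. The sum of $M$ independent copies of $Y$ therefore has mean $x/2+O(M\rho)$ and variance $s^2=x+O(M\rho)$. Its $W_1$-distance from the normal distribution with the same mean and variance is at most
$$\min\{2s,\ O(M\rho)/s^2\}=O\big((M\rho)^{1/3}\big).$$
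Changing that normal distribution to $\mathcal N(x/2,x)$ costs $O(M\rho)+|s-\sqrt x|=O(\sqrt{M\rho})$.

Finally, $\mathcal N(x/2,x)$ is the PRV $Y$ of $G_x$, and $y\mapsto(1-te^{-y})_+$ is 1-Lipschitz for every $t>0$. So the Wasserstein bound controls the difference of the two functions $h$ uniformly in $t$. $\square$
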